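# Which Views Determine a Bandlimited Function? Capacity Conditions for Sampling the Planar Radon Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiese and Demaret proved a sampling theorem for the planar Radon transform of bandpass functions whose angular dependence lies in a finite-dimensional space. We ask which views are needed without this restriction, and answer the question for Borel sets of views and every $L^p$, $1\le p\le\infty$. A view is understood as the $L^1_{\rm loc}$ limit of truncated line integrals. The set of views must be dense for $p=1$, uniformly dense in the sense of a capacity for $1<p<2$, and of full measure for $p=2$. Its complement must have capacity zero for $2<p<\infty$, and be empty for $p=\infty$. These conditions are also sufficient, with or without a band limit. Together with the Beurling–Malliavin density of a uniformly discrete radial grid, they describe the product sets of uniqueness for bandlimited $L^p$ functions, except at the critical density. For $p>2$, this last result concerns functions whose truncated integrals are bounded in each measured view.

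## I. Introduction

How many views does tomography need when the object is bandlimited and has no bounded support? Wiese and Demaret [1] studied product grids $\Lambda\times\Omega$ of offsets and angles, and showed that density conditions on $\Lambda$ control the radial variable. They treated the angular variable by confining it to a finite-dimensional space, so that finitely many angles suffice.

We determine the angular counterpart of the density conditions when no such space is prescribed. The critical radial density is the same in every $L^p$. The angular condition depends on $p$:

| Exponent | A Borel set $\Omega$ of views determines $L^p(\mathbb R^2)$ if and only if |
|---|---|
| $p=1$ | $\Omega$ is dense |
| $1<p<2$ | $C_p(\Omega\cap I)\ge c\lvert I\rvert^{p-1}$ for some $c>0$ and all arcs $I$ |
| $p=2$ | $\Omega$ has full measure |
| $2<p<\infty$ | the complement of $\Omega$ has $C_{p'}$-capacity zero |
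| $p=\infty$ | $\Omega$ contains every view |

We call this condition $(A_p)$. Here $p'=p/(p-1)$, and $C_p$ is a capacity with critical dimension $p-1$. Views are taken as $L^1_{\rm loc}$ limits of truncated integrals. Precise definitions follow in Section III.

In particular, no countable set of angles suffices when $p>1$. For $1<p<2$, there are sufficient sets of every Hausdorff dimension between $p-1$ and $1$. For $2<p<\infty$, any Borel set of dimension less than $1/(p-1)$ may be omitted, and none of larger dimension may.

Section II discusses earlier work, and Section III collects definitions and tools. Section IV proves the criterion, and Section V combines it with radial sampling.

## II. Motivation and Related Work

The classical results on sets of views concern integrable objects. An $L^1$ function is determined by a dense set of projections, because its Fourier transform is continuous; the argument goes back to Cramér and Wold [2]. Any infinite set suffices under compact support [3], and there are extensions under quasi-analytic moment conditions [4]. These arguments use regularity of the Fourier transform that is lost for $p>1$.

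For $p<2$, line integrals converge absolutely almost everywhere, and the full Radon transform is injective [5], [6]. D. Oberlin [7] proved estimates for the transform restricted to fractal sets of directions. They concern the existence of projections and are the closest antecedent of Proposition 1 below. For $p\ge2$, line integrals need not exist. The approach of [1] at $p=2$ is to define the transform through the Fourier slice theorem. Without any growth restriction, a nonzero function can have integral zero over every line [8].

The cases $p=1$ and $p=2$ of our criterion are essentially the Fourier slice theorem and are included for completeness. The main contribution is the pair of capacity conditions for $1<p<2$ and $2<p<\infty$, which we have not found in the literature.

The proofs borrow from two classical theories. For $p<2$, we adapt the truncation of potentials and the instability of capacity used by Hedberg and Polking for uniqueness sets of Sobolev spaces [9, Ch. 11]. For $p>2$, the model is Riemann's theory of trigonometric series, with its formal integration and Baire category arguments [10, Ch. IX]; capacities enter that theory as well [11]. Our analogue of Riemann's function is a weighted line integral whose derivative with respect to the slope is a projection.

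## III. Review of Densities and Capacities

We identify $\mathbb T=\mathbb R/\pi\mathbb Z$ with $[0,\pi)$ and put $\omega_\theta=(\cos\theta,\sin\theta)$ and $\omega_\theta^\perp=(-\sin\theta,\cos\theta)$. Points of the plane are $z=(x,y)$, with frequencies $(\xi,\eta)$. The Fourier transform has kernel $e^{-i(x\xi+y\eta)}$.

**Definition 1 (Spaces and views).** For $0<r<R$, let $\mathcal{PW}^p_R$ and $\mathcal{BP}^p_{rR}$ consist of the functions in $L^p(\mathbb R^2)$ with spectrum in the closed disc of radius $R$ and in the closed annulus with radii $r,R$, respectively. Put
$$\mathcal R_a^bf(s,\theta)=\int_a^b f(s\omega_\theta+t\omega_\theta^\perp)\,dt .$$
The view $\theta$ is *null* for $f$ if $\mathcal R_a^bf(\cdot,\theta)\to0$ in $L^1_{\rm loc}(\mathbb R)$ as $a\to-\infty$ and $b\to\infty$ independently. A set $\Omega\subset\mathbb T$ *determines* a function space if $0$ is the only element for which all views in $\Omega$ are null.

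If $f$ is integrable over the strips with normal $\omega_\theta$, a null view is simply a classical projection that vanishes almost everywhere.

We write $D_{bm}$ for the Beurling–Malliavin density, as in [1]. It is unchanged by the removal of finitely many points.

**Theorem 1 (Beurling–Malliavin [12]).** *A uniformly discrete set $\Lambda\subset\mathbb R$ is a set of uniqueness for the functions in $L^2(\mathbb R)$ with spectrum in $[-R,R]$ if $D_{bm}(\Lambda)>R/\pi$. It is not one if $D_{bm}(\Lambda)<R/\pi$.*

**Theorem 2 (Carleson–Hunt, see [13]).** *The operator $v\mapsto\sup_{a<b}\big|\int_a^bv(x)e^{ix\xi}dx\big|$ is bounded on $L^2(\mathbb R)$.*

Our capacity is Fuglede's modulus [14] of a family of strips.

**Definition 2 (Capacity).** Let $S_\theta=\{z:|z\cdot\omega_\theta|<1\}$. For $1<p<2$ and $A\subset\mathbb T$, set
$$C_p(A)=\inf\Big\{\|\varphi\|_p^p:\ \varphi\ge0,\ \int_{S_\theta}\varphi\ge1\text{ for all }\theta\in A\Big\}.$$
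The *backprojection* of a positive measure $\mu$ on $\mathbb T$ is $B\mu(z)=\mu\{\theta:z\in S_\theta\}$.

The kernel $1_{S_\theta}(z)$ is lower semicontinuous in $\theta$, so the general theory of $L^p$ capacities applies.

**Theorem 3 ([9, §§2.3, 2.5]).** *The capacity $C_p$ is countably subadditive. For Borel $A$, the number $C_p(A)^{1/p}$ is the supremum of $\mu(A)$ over positive measures with compact support in $A$ and $\|B\mu\|_{p'}\le1$.*

For $|z|>1$, the set $\{\theta:z\in S_\theta\}$ is an arc of half-length $\arcsin(1/|z|)$. Polar coordinates therefore give, for $2<q<\infty$,
$$\|B\mu\|_q^q\asymp\mathcal E_q(\mu):=\int_0^1\!\!\int_{\mathbb T}\mu([\theta-\delta,\theta+\delta])^q\,d\theta\,\frac{d\delta}{\delta^3}.\tag{1}$$
Finiteness of this energy is preserved by bi-Lipschitz changes of variable. By Wolff's inequality [9, §4.5], $C_p$ is comparable to the Bessel capacity $C_{2/p-1,\,p}$, although we do not use this.

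For an arc $I$ and $1<p<2$, we have
$$\|B(1_I\,d\theta)\|_{p'}\le C|I|^{1/p},\qquad C_p(I)\le C|I|^{p-1}.\tag{2}$$
The first bound follows from (1). For the second, take $\varphi=|I|$ on a suitable rectangle with sides comparable to $1$ and $1/|I|$.

Thus sets of dimension less than $p-1$ have capacity zero. By Frostman's lemma [15] and (1), Borel sets of larger dimension have positive capacity.

Shrinking a fixed probability measure of finite energy by a factor $b\le1$ gives energy $O(1/b)$. Hence, if a compact set $K\subset[0,1]$ has dimension $d>p-1$, the union of its rational affine copies in $[0,\pi)$ satisfies $(A_p)$. This union still has dimension $d$.

## IV. Sets of Views That Determine a Function

**Theorem 4 (Angular criterion).** *Let $1\le p\le\infty$ and $0<r<R$, and let $\Omega\subset\mathbb T$ be a Borel set. The following are equivalent:*

1. *$\Omega$ satisfies $(A_p)$.*
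2. *$\Omega$ determines $L^p(\mathbb R^2)$.*
3. *$\Omega$ determines $\mathcal{BP}^p_{rR}$.*

The second statement trivially implies the third. We first construct counterexamples when $(A_p)$ fails, and then prove that $(A_p)$ is sufficient.

### A. Invisible bandpass functions

Fix an even Schwartz function $h\ne0$ on $\mathbb R$ with spectrum in $r\le|\sigma|\le R$. For a finite measure $\mu\neq0$ on $\mathbb T$, form the superposition of ridge functions
$$f_\mu(z)=\int h(z\cdot\omega_\theta)\,d\mu(\theta).$$
Its Fourier transform is the image of $2\pi\hat h\,d\sigma\otimes\mu$ under $(\sigma,\theta)\mapsto\sigma\omega_\theta$. So $f_\mu$ is nonzero and has spectrum in the annulus.

If $\theta_0\notin\operatorname{supp}\mu$, then $|\omega_{\theta_0}^\perp\cdot\omega_\theta|$ is bounded below on $\operatorname{supp}\mu$. Consequently
$$\sup_s\int|f_\mu(s\omega_{\theta_0}+t\omega_{\theta_0}^\perp)|\,dt<\infty,\tag{3}$$
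and the view $\theta_0$ is null because $\int h=0$.

Suppose that $(A_p)$ fails. It suffices to find $\mu\ne0$ with support disjoint from $\Omega$ and $f_\mu\in L^p$.

For $p=1$, take a smooth density on an arc missing $\Omega$; then $f_\mu$ is a Schwartz function. For $p=2$, take Lebesgue measure on a compact set of positive measure missing $\Omega$; then $\hat f_\mu$ is bounded. For $p=\infty$, take a point mass.

For $2<p<\infty$, Theorem 3 provides a positive $\mu$ with $B\mu\in L^p$. The rapid decay of $h$ gives
$$|f_\mu(z)|\le C\sum_{j\ge0}8^{-j}B\mu(2^{-j}z),\tag{4}$$
so $f_\mu\in L^p$.

Now let $1<p<2$. For a function $\gamma$ on $\mathbb T$, write
$$d_\gamma(\alpha)=\|\gamma(\cdot+\alpha)-\gamma\|_p,\qquad[\gamma]=\int_0^{\pi/2}d_\gamma(\alpha)^p\alpha^{p-3}d\alpha .$$

**Lemma 1.** *If $\gamma$ is bounded and $[\gamma]<\infty$, then $f_{\gamma\,d\theta}\in L^p$.*

*Proof.* The function $f_{d\theta}$ is Schwartz. At $z=t\omega_\theta^\perp$,
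$$f_{\gamma\,d\theta}(z)-\gamma(\theta)f_{d\theta}(z)=\int_{-\pi/2}^{\pi/2}h(t\sin\alpha)\big(\gamma(\theta+\alpha)-\gamma(\theta)\big)d\alpha .$$
We have $\int|h(t\sin\alpha)|\,d\alpha\le C/|t|$. By Hölder's inequality, the $p$th power of the $L^p(d\theta)$ norm of the right side is at most
$$C|t|^{1-p}\int_{-\pi/2}^{\pi/2}|h(t\sin\alpha)|\,d_\gamma(\alpha)^p\,d\alpha .$$
Integrate against $|t|\,dt$ and use $\int|t|^{2-p}|h(t\sin\alpha)|\,dt=C|\sin\alpha|^{p-3}$. ∎

Since $(A_p)$ fails, for any $\varepsilon>0$ there are an arc $I$ and a function $\varphi\ge0$ such that $\|\varphi\|_p^p<\varepsilon|I|^{p-1}$ and $\int_{S_\theta}\varphi\ge1$ on $\Omega\cap I$. With $\zeta(s)=(3-|s|)_+$, define
$$W(\theta)=\int\varphi(z)\,\zeta(z\cdot\omega_\theta)\,dz .$$
This function is lower semicontinuous, and $W\ge2$ on $\Omega\cap I$. Hölder's inequality and (2) show that $W$ is integrable and that $\int_IW\le C\varepsilon^{1/p}|I|$. For small $\varepsilon$, it follows that $W<1$ on a subset of $I$ of positive measure.

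Choose a smooth $\beta$, compactly supported in the interior of $I$, such that
$$\gamma=\beta\,(1-W)_+$$
is not almost everywhere zero. The support of $\gamma$ lies in the closed set $\operatorname{supp}\beta\cap\{W\le1\}$, which misses $\Omega$.

It remains to check that $[\gamma]<\infty$. The function $\alpha\mapsto\zeta(\rho\cos\alpha)$ has total variation at most $C$ and integral at most $C/\rho$. Its difference at step $\delta$ therefore has $L^1$ norm at most $C\min(\delta,1/\rho)$. Put $M(\rho)=\|\varphi(\rho\,\cdot)\|_{L^p(S^1)}$ and $a=2/p-1\in(0,1)$. Polar coordinates and Young's inequality in the angle give
$$\delta^{-a}d_W(\delta)\le C\int_0^\infty\frac{\min(\delta\rho,1)}{(\delta\rho)^a}\,\rho^{2/p}M(\rho)\,\frac{d\rho}{\rho}.$$
Here $\rho^{2/p}M\in L^p(d\rho/\rho)$, and the kernel is integrable for $d\rho/\rho$. Young's inequality on the multiplicative group yields $[W]<\infty$. Since $d_\gamma(\delta)\le C(d_W(\delta)+\delta)$, also $[\gamma]<\infty$. Lemma 1 completes the proof that $(A_p)$ is necessary.

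### B. Reduction to a pencil of lines

Assume now that $\Omega$ satisfies $(A_p)$ and that all its views are null for $f\in L^p$. We may take $f$ real. For a real $\kappa\in C_c^\infty(\mathbb R^2)$, put
$$u=f*\kappa,\qquad U(z)=\sup_{|z'-z|\le1}(|u|+|\nabla u|)(z'),\qquad N(x)=\|U(x,\cdot)\|_p .$$
The function $U$ and each derivative of $u$ are dominated by a multiple of $|f|$ convolved with the indicator of a disc. They therefore lie in $L^p\cap L^\infty$. Also $|u(x,y)|\le N(x)$ and $N\in L^p(\mathbb R)$.

The lines with normal $\omega_\theta$, $0<\theta<\pi$, have slope $m=-\cot\theta$. Let $\Omega'$ be the set of slopes coming from $\Omega$. The identity
$$\mathcal R_a^bu(s,\theta)=\iint\kappa(s'\omega_\theta+t'\omega_\theta^\perp)\,\mathcal R_{a-t'}^{b-t'}f(s-s',\theta)\,ds'dt',$$
applied also to derivatives of $\kappa$, shows that for $e\in\Omega'$ and $j\ge0$,
$$\int_a^b\partial_y^ju(x,ex+c)\,dx\to0\quad\text{locally uniformly in }c.\tag{5}$$

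We study the integrals over the pencil of lines through the origin,
$$G_X^j(m)=\int_{-X}^X\partial_y^ju(x,mx)\,dx .$$
They tend to zero at each point of $\Omega'$. What we need is convergence in the sense of distributions.

**Lemma 2.** *As $X\to\infty$, the functions $G^2_X$ converge in $\mathcal D'(\mathbb R)$. If, for some $j\in\{0,1,2\}$ and every $\kappa$, we have $G_X^j\to0$ in $\mathcal D'(\mathbb R)$, then $\hat f$ is supported on the axis $\eta=0$.*

*Proof.* For $\phi\in C_c^\infty(\mathbb R)$, two integrations by parts give
$$\Big|\int\phi(m)\,\partial_y^2u(x,mx+c)\,dm\Big|\le C\min(1,x^{-2}),$$
uniformly in $c$. This proves the first claim.

For the second, differentiate and translate $\kappa$. The hypothesis then gives
$$\int\Big(\int\phi(m)\,\partial_y^2u(x,mx+c)\,dm\Big)dx=0\qquad\text{for all }c.$$
Integrate against $\chi(c)$, where $\hat\chi\in C_c^\infty(\mathbb R\setminus\{0\})$. We obtain $\iint k\,\partial_y^2u=0$, with
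$$k(x,y)=\int\phi(m)\chi(y-mx)\,dm,\qquad\hat k(\xi,\eta)=\frac{2\pi}{|\eta|}\,\phi(-\xi/\eta)\,\hat\chi(\eta).$$
These functions $\hat k$ span a dense subspace of $C_c^\infty(\{\eta\ne0\})$. Hence $\hat\kappa\hat f=0$ on $\{\eta\neq0\}$ for every $\kappa$. ∎

It remains to verify the hypothesis of Lemma 2. Indeed, $(A_p)$ is rotation invariant, so the same argument will apply after a quarter turn. Then $\hat f$ is supported at the origin. Thus $f$ is a polynomial in $L^p$, hence a constant, and a constant with a null view is zero.

### C. The range $1\le p\le2$

For $p=1$, the functions $G_X^0$ converge uniformly because $N\in L^1$. The limit is continuous and vanishes on a dense set.

For $p=2$, let $\tilde u(x,\eta)$ be the Fourier transform of $u$ in $y$. Then
$$G_X^1(m)=\frac1{2\pi}\int i\eta\int_{-X}^X\tilde u(x,\eta)e^{i\eta mx}\,dx\,d\eta .\tag{6}$$
Minkowski's inequality and Plancherel's theorem give, for $X'>X$,
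$$\|G_{X'}^1-G_X^1\|_2\le C\int|\eta|^{1/2}\,\|\tilde u(\cdot,\eta)\|_{L^2(|x|>X)}\,d\eta .$$
The integral is finite for $X=0$ by the Cauchy–Schwarz inequality, since $u,\partial_y^2u\in L^2$. By dominated convergence, $G^1_X$ converges in $L^2$. Its limit is zero because $\Omega'$ has full measure.

Let $1<p<2$. Then $\int U(z)|z|^{-1}dz<\infty$. So $G_X^0$ converges in $L^1_{\rm loc}$, and it suffices to show that
$$\Gamma(\theta)=\int u(t\omega_\theta^\perp)\,dt$$
vanishes almost everywhere.

The function $w(\theta)=\int U(t\omega_\theta^\perp)^p|t|\,dt$ is integrable on $\mathbb T$. Almost every $\theta_0$ is a Lebesgue point of $w$ and satisfies $\int U(t\omega_{\theta_0}^\perp)\,dt<\infty$. Suppose that $\Gamma(\theta_0)\ne0$ at such a point.

For $\theta$ in the arc $I_\delta=[\theta_0-\delta,\theta_0+\delta]$,
$$\Big|\int_{|t|<1/\delta}u(t\omega_\theta^\perp)\,dt-\Gamma(\theta_0)\Big|\le\int\min(1,\delta|t|)\,U(t\omega_{\theta_0}^\perp)\,dt,$$
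and the right side tends to zero with $\delta$. If also $\theta\in\Omega$, the improper integral of $u$ over $\mathbb R\omega_\theta^\perp$ is zero. For small $\delta$ we conclude that
$$|\Gamma(\theta_0)|\le2\int_{|t|>1/\delta}|u(t\omega_\theta^\perp)|\,dt\le\int_{S_\theta\cap\Sigma}U,$$
where $\Sigma$ is the double sector $\{t\omega_\alpha^\perp:t\in\mathbb R,\ \alpha\in I_{2\delta}\}$.

Thus $U1_\Sigma/|\Gamma(\theta_0)|$ is admissible in Definition 2, and
$$C_p(\Omega\cap I_\delta)\le|\Gamma(\theta_0)|^{-p}\int_{I_{2\delta}}w=O(\delta).$$
Since $p-1<1$, this contradicts $(A_p)$.

### D. The range $2<p<\infty$

We measure the convergence in (5) by
$$\tau(e,L)=\sup\Big|\int_a^b\partial_y^ju(x,ex+c)\,dx\Big|,$$
where the supremum is over $0\le j\le3$, $|c|\le1$, and intervals $[a,b]$ contained in $[L,\infty)$ or in $(-\infty,-L]$. This function is lower semicontinuous in $e$ and nonincreasing in $L$. For $e\in\Omega'$, it is finite at $L=0$ and tends to zero as $L\to\infty$.

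The next lemma holds for every $p$.

**Lemma 3.** *Let $0\le j\le2$ and $0\le L\le X$. Then*
$$|G_X^j(m)-G_L^j(m)|\le4\tau(e,L)\qquad\text{if }|m-e|X\le1,\tag{7}$$
$$\Big|\int_{L<|x|<X}\partial_y^ju(x,ex)\,\frac{dx}x\Big|\le\frac{2\tau(e,L)}L\qquad\text{if }L>0.\tag{8}$$

*Proof.* With $v=\partial_y^ju$, write
$$v(x,mx)=v(x,ex)+\int_0^{(m-e)x}\partial_yv(x,ex+c)\,dc .$$
Integrate over $L<x<X$ and exchange the integrals. The variable $c$ ranges over an interval of length at most one, and for each $c$ the variable $x$ ranges over a subinterval of $[L,X]$. The result is at most $2\tau(e,L)$ in modulus. Negative $x$ are treated in the same way, which proves (7). Inequality (8) follows from the second mean value theorem. ∎

The analogue of Riemann's function is
$$P(m)=\int_{\mathbb R}\frac{u(x,mx)-u(x,0)}x\,dx .$$
The integral converges at infinity uniformly in $m$, because $N\in L^p$ and $p<\infty$. Its truncation to $|x|<X$ has derivative $G_X^1$. Hence $P$ is continuous and $G_X^1\to P'$ in $\mathcal D'$. We show in three steps that $P$ is constant.

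*Step 1: the oscillation of $P$ has finite energy.* Put
$$\Delta(m,\delta)=\sup_{|m'-m|\le\delta}|P(m')-P(m)|,\qquad D(x,m)=\sup_{|t|\le\delta|x|}|u(x,mx+t)-u(x,mx)| .$$
Then $\Delta(m,\delta)\le\int D(x,m)\,dx/|x|$.

If $\delta|x|\le1$, then $D\le\delta|x|\,U(x,mx)$, and so $\|D(x,\cdot)\|_p\le\delta|x|^{1-1/p}N(x)$. If $\delta|x|>1$, then
$$D^p\le2^p\int_{|t|\le2\delta|x|}U(x,mx+t)^p\,dt,$$
and so $\|D(x,\cdot)\|_p\le C\delta^{1/p}N(x)$. Together these bounds give
$$\delta^{-2/p}\|\Delta(\cdot,\delta)\|_p\le C\int\min\big\{(\delta|x|)^{1-2/p},(\delta|x|)^{-1/p}\big\}\,|x|^{1/p}N(x)\,\frac{dx}{|x|}.$$
Since $2<p<\infty$, the kernel is integrable for $dx/|x|$. Young's inequality yields
$$\int_0^\infty\!\!\int_{\mathbb R}\Delta(m,\delta)^p\,dm\,\frac{d\delta}{\delta^3}\le C\|U\|_p^p.\tag{9}$$

*Step 2: a nonconstant $P$ produces a measure on $\Omega'$.* Suppose that $P(m_0)\ne P(m_1)$ with $m_0<m_1$. Send each value between $P(m_0)$ and $P(m_1)$ to the first point of $[m_0,m_1]$ at which $P$ attains it. This map is monotone. Let $\nu\ne0$ be the image of Lebesgue measure under it. For compact $A$,
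$$\nu(A)\le|P(A)|.\tag{10}$$

In particular, $\nu([m-\delta,m+\delta])\le2\Delta(m,\delta)$. By (9), the corresponding measure on $\mathbb T$ has finite energy $\mathcal E_p$. By (1) and Theorem 3, it gives no mass to Borel sets of $C_{p'}$-capacity zero. Condition $(A_p)$ now shows that $\nu$ is carried by $\Omega'$.

Egorov's theorem provides a compact set $A\subset\Omega'$ with $\nu(A)>0$ and
$$\varepsilon(L):=\sup_{e\in A}\tau(e,L)\to0\qquad(L\to\infty).$$

*Step 3: $P(A)$ has measure zero.* Let $e<e'$ be points of $A$ with $\delta=e'-e<1$. Put $X=1/\delta$ and $L=\delta^{-1/3}$.

Since $G^1_Y(e)\to0$ as $Y\to\infty$, we have $|G_L^1(e)|\le2\varepsilon(L)$. The derivative of $G_L^1$ is bounded by $CL^2$. Together with (7), this gives
$$|G_X^1(m)|\le6\varepsilon(L)+C\delta^{1/3}\qquad(e\le m\le e').$$
Moreover,
$$P(e')-P(e)=\int_e^{e'}G_X^1(m)\,dm+\int_{|x|>X}\frac{u(x,e'x)-u(x,ex)}x\,dx,$$
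and by (8) the last term is at most $4\delta\,\varepsilon(X)$ in modulus.

Thus $|P(e')-P(e)|=o(e'-e)$ uniformly on $A$. Covering $A$ by $O(1/\delta)$ intervals of length $\delta$ and letting $\delta\to0$ gives $|P(A)|=0$. This contradicts (10), so $P$ is constant.

### E. The endpoint $p=\infty$

Now every slope belongs to $\Omega'$, but $P$ is no longer known to be continuous. Let $g$ be the distributional limit of $G_X^2$, and suppose that $E=\operatorname{supp}g$ is nonempty. By Baire's theorem, there are a bounded open interval $J$ meeting $E$ and a number $n$ such that $\tau(e,0)\le n$ on $E\cap J$.

Fix $\phi\in C_c^\infty(J)$. We show that $\int\phi\,G_X^2\to0$, which contradicts $E\cap J\neq\emptyset$. The integral over $E\cap J$ tends to zero by bounded convergence, so only the components of $J\setminus E$ remain.

Let $I=(e,e')$ be an interval of length $\delta$ with at least one endpoint in $E\cap J$. Let $\psi$ be a test function that vanishes near any endpoint outside $E\cap J$. By (7), we have $|G^2_X|\le4n$ on $I$ for $X\le1/\delta$. For $|x|>1/\delta$, use
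$$\int_I\psi\,\partial_y^2u\,dm=\Big[\frac{\psi\,\partial_yu}x-\frac{\psi'u}{x^2}\Big]_{m=e}^{m=e'}+\frac1{x^2}\int_I\psi''u\,dm,$$
where $u$ and its derivatives are evaluated at $(x,mx)$. Estimating the first boundary term by (8), we get for all $X$
$$\Big|\int_I\psi\,G_X^2\,dm-\int_{1/\delta<|x|<X}\int_I\psi''u\,dm\,\frac{dx}{x^2}\Big|\le C\delta\big(\|\psi\|_\infty+|\psi'(e)|+|\psi'(e')|\big).\tag{11}$$
The constant depends only on $n$ and $\|u\|_\infty$.

Taking $\psi=\phi$ gives $|\int_I\phi\,G_X^2|\le C_\phi|I|$ for every component $I$ of $J\setminus E$. By dominated convergence for series, it suffices to treat a single component.

Take $\beta\in C_c^\infty(-1,1)$ equal to one near zero. At each endpoint $e$ of $I$, split off the piece $\psi_\varepsilon=\phi\,\beta((\cdot-e)/\varepsilon)$. What is left of $\phi1_I$ belongs to $C_c^\infty(I)$ and contributes zero in the limit, because $g=0$ on $I$. If $e$ is an endpoint of $J$, then $\psi_\varepsilon=0$ for small $\varepsilon$.

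Otherwise $e\in E\cap J$, and by symmetry we may assume that $e$ is the left endpoint. Apply (11) to $\psi_\varepsilon$ on $(e,e+\varepsilon)$. We have $\psi_\varepsilon'(e)=\phi'(e)$ and $\varepsilon^2\psi_\varepsilon''(e+\varepsilon t)=\phi(e)\beta''(t)+O(\varepsilon)$. After rescaling,
$$\limsup_{X\to\infty}\Big|\int_I\psi_\varepsilon G_X^2\Big|\le|\phi(e)|\,\Big|\iint u_\varepsilon\,k\,dx\,dc\Big|+O(\varepsilon),$$
where
$$u_\varepsilon(x,c)=u(x/\varepsilon,\ ex/\varepsilon+c),\qquad k(x,c)=|x|^{-3}\beta''(c/x)\,1_{\{|x|>1,\ c/x>0\}} .$$

The kernel $k$ is integrable. The functions $u_\varepsilon$ are uniformly bounded, and by (5) their integrals over any fixed rectangle with sides parallel to the axes are $O(\varepsilon)$. Hence $u_\varepsilon\to0$ weak-\* in $L^\infty$. Letting $\varepsilon\to0$ completes the proof of Theorem 4. ∎

### F. Classical projections and power decay

For $1\le p<2$, Theorem 4 also holds with the classical meaning of a vanishing projection: almost every line of the view has an absolutely convergent integral equal to zero. For $p=1$ this is immediate. For $1<p<2$, apply Definition 2 to small multiples of the dilates of $|f|$. This shows that $f$ is integrable over all strips with normal $\omega_\theta$, except for $\theta$ in a Borel set of capacity zero. Removing that set preserves $(A_p)$.

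Under pointwise decay, Hausdorff measure takes the place of capacity.

**Theorem 5 (Power decay).** *Let $0<\alpha<1$. A Borel set $\Omega$ determines the measurable functions with $|f(z)|\le C_f(1+|z|)^{-\alpha}$ if and only if $\mathcal H^\alpha(\mathbb T\setminus\Omega)=0$.*

*Proof.* Such a function lies in $L^p$ for $p>2/\alpha$, and $U$ has the same decay. In Section IV-D we now have
$$\Delta(m,\delta)\le C\int\min(\delta|x|,1)\,|x|^{-1-\alpha}dx\le C\delta^\alpha .$$
Hence $\nu$ gives no mass to $\mathcal H^\alpha$-null sets, and the rest of the argument is unchanged.

Conversely, if $\mathcal H^\alpha(\mathbb T\setminus\Omega)>0$, Frostman's lemma gives $\mu\ne0$ with compact support outside $\Omega$ and $\mu(I)\le|I|^\alpha$ for all arcs. Then $B\mu$ has the required decay, and so does $f_\mu$ by (4). ∎

## V. A Sampling Theorem Without Angular Restriction

To pass from radial samples to whole views, we need a bound on the truncated integrals. For $p\le2$, such a bound holds automatically outside a negligible set of views.

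**Proposition 1.** *Let $1\le p\le2$ and $f\in\mathcal{PW}_R^p$. Then*
$$\sup_{s,a,b}|\partial_s\mathcal R_a^bf(s,\theta)|<\infty\tag{12}$$
*for all $\theta$ outside a Borel set $Z$. The set $Z$ is empty if $p=1$, has $C_p(Z)=0$ if $1<p<2$, and has measure zero if $p=2$. For $p<2$, we even have $\sup_s\int|f(s\omega_\theta+t\omega_\theta^\perp)|\,dt<\infty$ outside $Z$.*

*Proof.* Let $p<2$. By Bernstein's inequality it suffices to prove the last assertion. The function $U(z)=\sup_{|z'-z|\le1}|f(z')|$ is in $L^p$, because $f$ is reproduced by convolution with a Schwartz function. Let $Z$ be the set of $\theta$ for which
$$\sup_s\int_{S_\theta+s\omega_\theta}U=\infty .$$
The integral is lower semicontinuous in $(s,\theta)$, so $Z$ is Borel and the supremum may be restricted to rational $s$. The assertion holds outside $Z$, and $Z$ is empty when $p=1$.

Suppose that $1<p<2$ and $C_p(Z)>0$. Put $q=p'$ and take a probability measure $\mu$ on $Z$ with $B\mu\in L^q$. Given $K$, choose strips $T_\theta=S_\theta+s(\theta)\omega_\theta$ measurably so that $\int_{T_\theta}U>K$ on $Z$. With $F(z)=\mu\{\theta:z\in T_\theta\}$, we have $K\le\|U\|_p\|F\|_q$.

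We bound $\|F\|_q$ one strip at a time, as in Córdoba's argument [16]. On a line inside $T_\theta$, the function $F$ is a $\mu$-average of indicators of intervals of lengths $2/|\sin(\theta-\theta')|$. By duality and the Hardy–Littlewood rearrangement inequality, centring these intervals does not decrease the $L^{q-1}$ norm. The centred function is $t\mapsto B\mu(t\omega_\theta^\perp)$, which is at most $B\mu(z/2)$ when $z=s\omega_\theta+t\omega_\theta^\perp$ and $|s|<1$. Therefore
$$\int F^q=\int\!\!\int_{T_\theta}F^{q-1}\,dz\,d\mu(\theta)\le\int B\mu(z)\,B\mu(z/2)^{q-1}dz\le4\|B\mu\|_q^q .$$
This is a contradiction for large $K$.

For $p=2$, write $\int_a^b\partial_yf(x,mx+c)\,dx$ as in (6). Theorem 2 gives
$$\Big\|\sup_{a,b,c}\Big|\int_a^b\partial_yf(x,mx+c)\,dx\Big|\,\Big\|_{L^2(dm)}\le C\int_{-R}^R|\eta|^{1/2}\|\tilde f(\cdot,\eta)\|_2\,d\eta\le CR\|f\|_2 .$$
Since $|dt|=\sqrt{1+m^2}\,|dx|$ and $d\theta=dm/(1+m^2)$, this bounds $\sup_{s,a,b}|\mathcal R_a^b\partial_yf|$ in $L^2(\mathbb T)$. The same holds for $\partial_xf$ by symmetry, and (12) follows almost everywhere. ∎

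The last estimate also connects our definition with that of [1]. Every $f\in\mathcal{BP}^2_{rR}$ is the divergence of a bandlimited field with norm at most $\|f\|_2/r$. So $f\mapsto\sup_{s,a,b}|\mathcal R_a^bf|$ is bounded from $\mathcal{BP}^2_{rR}$ to $L^2(\mathbb T)$. By density of Schwartz functions, the truncated integrals converge to the Fourier slice transform of [1], uniformly in $s$ for almost every $\theta$.

**Definition 3 (Sets of uniqueness).** The set $\Lambda\times\Omega\subset\mathbb R\times[0,\pi)$ is a *set of uniqueness* for $\mathcal{PW}^p_R$ if $f=0$ is the only element satisfying both of the following:

- The improper integral of $f$ over each line $(\lambda,\theta)\in\Lambda\times\Omega$ converges to zero.
- If $p>2$, then $\sup_{s,a,b}|\mathcal R_a^bf(s,\theta)|<\infty$ for each $\theta\in\Omega$.

No uniformity in $\theta$ is required.

**Theorem 6 (Product sets of uniqueness).** *Let $1\le p\le\infty$, let $\Lambda\subset\mathbb R$ be uniformly discrete, and let $\Omega\subset[0,\pi)$ be Borel. For $\Lambda\times\Omega$ to be a set of uniqueness for $\mathcal{PW}_R^p$ in the sense of Definition 3,*

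1. *it is sufficient that $(A_p)$ holds and $D_{bm}(\Lambda)>R/\pi$;*
2. *it is necessary that $(A_p)$ holds and $D_{bm}(\Lambda)\ge R/\pi$.*

*Proof.* For sufficiency, let $f$ satisfy the conditions of Definition 3. If $p>2$, Bernstein's inequality gives (12) on $\Omega$. If $p\le2$, remove from $\Omega$ the set $Z$ of Proposition 1, which preserves $(A_p)$.

Fix a remaining view $\theta$ and distinct points $\lambda_0,\lambda_1\in\Lambda$. The functions $\mathcal R_a^bf(\cdot,\theta)$ are entire of exponential type at most $R$. By (12),
$$|\mathcal R_a^bf(s,\theta)-\mathcal R_a^bf(\lambda_0,\theta)|\le K|s-\lambda_0|\,e^{R|\operatorname{Im}s|},$$
with $K$ independent of $a,b$. Every sequence with $a\to-\infty$ and $b\to\infty$ therefore has a subsequence along which these functions converge locally uniformly.

The limit $F$ vanishes on $\Lambda$, and $F(s)/((s-\lambda_0)(s-\lambda_1))$ is square integrable and of type at most $R$. Theorem 1 gives $F=0$. Thus the view $\theta$ is null, and Theorem 4 gives $f=0$.

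The necessity of $(A_p)$ follows from Section IV-A and (3). Finally, suppose that $D_{bm}(\Lambda)<R/\pi$. Apply Theorem 1 with a slightly smaller bandwidth, and multiply the resulting function by a Schwartz function with narrow spectrum. This gives a nonzero Schwartz function $v$ that has spectrum in $[-R,R]$ and vanishes on $\Lambda$. After multiplying by a suitable nonzero polynomial of degree at most four, we may assume that $\hat v(\sigma)=O(\sigma^4)$ at zero.

Take $0\ne\gamma\in C_c^\infty(0,\pi)$ and define $\hat f(\sigma\omega_\theta)=\hat v(\sigma)\gamma(\theta)$ for $\sigma\in\mathbb R$. Then $\hat f\in C_c^3(\mathbb R^2)$, so $|f(z)|\le C(1+|z|)^{-3}$. By the Fourier slice theorem, the Radon transform of $f$ is $v(s)\gamma(\theta)$. It vanishes on $\Lambda\times[0,\pi)$, although $f\ne0$. ∎

## VI. Conclusion

Once the finite-dimensional angular model of [1] is removed, uniqueness on a product grid is governed by a density in the radial variable and by $(A_p)$ in the angular variable.

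The two capacity ranges are dual to each other. Let $1<p<2$ and let $A$ be a Borel set with $C_p(A)=0$. Summing admissible functions and convolving with a positive bandlimited Schwartz kernel gives an element of $\mathcal{PW}^p_R$ whose integral is infinite on every line of every view in $A$. By Proposition 1, this is impossible if $C_p(A)>0$. The sets of views on which the transform of a bandlimited $L^p$ function can diverge are therefore exactly those that may be omitted in $L^{p'}$.

Theorem 6 does not decide the critical density $D_{bm}(\Lambda)=R/\pi$, and it makes no claim about stability. We also do not know whether the boundedness requirement in Definition 3 can be dropped for $p>2$.
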